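\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\begin{document}
\title{The Minimum Number of Queries per Task for\\ Crowdsourced Labeling under Worker-Task Specialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary labeling in the $d$-type specialization model, where a worker is correct with probability $p$ on tasks of her own type and with probability $q$ on all others, and no types are observed. For every $1/2\le q<p<1$, we determine the minimum number of queries per task needed for an error fraction $\alpha$, up to a factor $1+O(1/\sqrt{\ln(1/\alpha)})$ that is uniform in $d$. The lower bound covers all adaptive algorithms. The matching algorithm combines worker clustering, a search for the matched cluster by nested optimal stopping rules, and a sequential test of the label. As $\alpha\to0$, its budget is smaller than that of Kim and Chung by a factor of at least eight, and smaller than that of the non-adaptive oracle that knows all types. For $q=1/2$ it has order $d+\ln(1/\alpha)$ instead of $d\ln(d/\alpha)$. The same budget suffices when $(p,q)$ are unknown.
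\end{abstract}

\section{Introduction}
Crowdsourced labeling infers the labels of many items from the answers of unreliable workers. Every answer is paid for, so the basic question is how many answers per task a given accuracy requires.

In the single-coin Dawid-Skene model~\cite{ds}, each worker has one reliability for all tasks. Karger, Oh and Shah~\cite{kos} found the order of the minimax budget for this model and showed that, in their setting, adaptive assignment does not improve it. Adaptivity does help when tasks differ in difficulty~\cite{ko}, and sequential worker selection is studied in~\cite{li}.

The $d$-type specialization model of Shah and Lee~\cite{sl} lets the best workers change from task to task. Kim and Chung~\cite{kc} extended it so that workers of the wrong type may also be informative, and gave an algorithm based on clustering and weighted voting. Kim, Lee and Chung~\cite{klc} later obtained order-wise optimal guarantees relative to non-adaptive assignments. These algorithms use early answers to cluster the workers, but then buy all the answers for a task at once.

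In this work, we minimize the number of queries per task over all algorithms. The optimal algorithm lets the answers to a task decide which cluster is asked next. We prove matching upper and lower bounds, including the leading constant, for every joint scaling of the number of types and the vanishing error fraction. We then give a second algorithm that attains the same budget without knowing the reliabilities.

\section{Problem Formulation}
There are $m$ tasks with labels $a_i\in\{-1,1\}$, and $n$ workers. The task types $t_i$ and worker types $w_j$ are hidden, independent and uniform on $[d]=\{1,\dots,d\}$, where $d\ge2$ is known. Given the types, the answers $m_{ij}\in\{-1,1\}$ are independent, and
\[
\pr(m_{ij}=a_i)=\begin{cases}p,&t_i=w_j,\\ q,&t_i\ne w_j,\end{cases}
\qquad \tfrac12\le q<p<1 .
\]
An algorithm queries pairs $(i,j)$, each at most once. It may choose them using earlier answers and its own randomness. Its estimates must satisfy
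\begin{equation}\label{eq:err}
\frac1m\sum_{i=1}^m\pr(\hat a_i\ne a_i)\le\alpha
\end{equation}
for every label vector, where $\alpha\in(0,1/2)$. As in~\cite{sl,kc}, the number of queries per task is the total number of queries divided by $m$.

We write $\lambda=\ln(1/\alpha)$, $\Lambda=\ln(d/\alpha)$, $\bar x=1-x$ and $b=\ln(p/\bar p)$. The binary Kullback-Leibler divergence is $D(x\|y)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $(p,q)$ and never on $d,\alpha,m,n$. Within each of the regimes $q=1/2$ and $q>1/2$, the constants in our proofs are bounded by continuous functions of $(p,q)$, so they are uniform on compact subsets of the regime.

\section{Performance Baselines}
We first recall the known guarantees and then state what we add. Put $u=2p-1$ and $v=2q-1$.

\subsection{Majority Voting and the Oracle}
Majority voting achieves~\eqref{eq:err} with $L_{\sf mv}=2d^2\lambda/(u+(d-1)v)^2$ queries per task~\cite{kc}. If the assignment is fixed in advance and all types are then revealed, maximum likelihood achieves it with
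\[
L_{\sf oracle}=\frac{\lambda}{\gamma_1},\qquad
\gamma_1=-\ln\frac{2\sqrt{p\bar p}+2(d-1)\sqrt{q\bar q}}{d}.
\]
For fixed $d$ and $\alpha\to0$, no assignment fixed in advance does better~\cite[Theorems III.1 and III.2]{klc}.

\subsection{Inference Algorithms Based on Clustering}
For $q=1/2$, Shah and Lee~\cite{sl} cluster the workers on a set of pilot tasks, ask equally many workers from each cluster, and follow the cluster with the most lopsided vote. This takes $16du^{-2}\ln(6d/\alpha)$ queries per task. The main theorem of Kim and Chung~\cite[Theorem 1]{kc} uses a weighted vote of all clusters and gives
\begin{equation}\label{eq:kc}
L_{\sf KC}=\frac{2d}{(p-q)^2/2+\gamma_u}\ln\frac{6d+3}{\alpha},\qquad
\gamma_u=\frac{(2uv+(d-2)v^2)^2}{2(u^2+(d-1)v^2)} .
\end{equation}
It assumes known $(p,q)$, $n=\Omega(d\Lambda)$ and $m=\Omega(n^3)$. The algorithm of~\cite{klc} is order-wise optimal with $L_{\sf oracle}$ as the benchmark.

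\subsection{Sequential Testing and Search}
Once the workers are clustered, labeling one task is an active hypothesis test. For fixed $d$, its first-order solution is given by Chernoff's max-min principle~\cite{chernoff}. Naghshvar and Javidi~\cite{nj} give general bounds for many hypotheses, which need not match. Cohen and Zhao~\cite{cz} locate one anomalous source among a fixed number. Optimal searches are also known for Brownian observations~\cite{pr,zig} and for an unlimited supply of independent sources~\cite{lai,ck}. Our problem differs in that locating the matched cluster is optional, and the answers bought while searching also carry information about the label.

\begin{rem}[Our contributions]
We identify the exact cost of this optional search and obtain one formula for the optimal budget, valid uniformly in $d$. The new steps are a lower bound on the whole distribution of the number of unmatched queries, and a search that meets this bound at all times simultaneously. The clustering stage comes from~\cite{sl,kc}. The rate $R_d$ and the sampling rule for small $d$ are instances of~\cite{chernoff}, and the final test is Wald's~\cite{wald}. Revisiting sources with growing patience is an idea from optimal scanning~\cite{pr,zig}.
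\end{rem}

\section{Main Results}
\subsection{The Optimal Budget}
Define
\[
I_0=D(q\|\bar q),\quad I_1=D(p\|\bar q),\quad I_2=D(p\|\bar p),\quad
J_d=I_0+\frac{D(q\|\bar p)-I_0}{d-1},
\]
so that $0\le I_0<I_1<I_2$, and let
\begin{equation}\label{eq:R}
R_d=\max_{0\le x\le1}\min\{xI_2+\bar xI_0,\ xI_1+\bar xJ_d\}\in[I_1,I_2].
\end{equation}
Call $d$ \emph{small} if $J_d>I_1$. In that case $d=O(1)$, and the maximum is attained at
$x_d=(J_d-I_0)/(J_d-I_0+I_2-I_1)\in[c,1-c]$. For all other $d$ we have $R_d=I_1$.

The cost of the search is described by a stopping problem for one sequence $X=(X_1,X_2,\dots)$ of signs. Let $Q$ be the i.i.d.\ law with $Q(X_1=1)=q$. If $q>1/2$, let $P$ be the i.i.d.\ law with parameter $p$. If $q=1/2$, let $P$ be the equal mixture of the i.i.d.\ laws with parameters $p$ and $\bar p$. A \emph{rule} is a stopping time $\tau\in\{0,1,\dots,\infty\}$ of $X$, possibly using an independent random seed. It represents the time at which a cluster is dismissed. Set
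\[
\Phi(y)=\sup\{P(\tau=\infty):\ \E_Q\tau\le y\}.
\]
With $T=\lambda/I_0$, which is infinite when $q=1/2$, the optimal budget will be
\begin{equation}\label{eq:L}
\boxed{\ L^*=\frac{\lambda}{R_d}+\Big(1-\frac{I_0}{R_d}\Big)\Psi,\qquad
\Psi=d\int_0^{T/d}\big(1-\Phi(y)\big)\,dy .\ }
\end{equation}

We also need the finite-horizon version
$\Phi_K(y)=\max\{P(\tau=K):\tau\le K,\ \E_Q\tau\le y\}$, for integers $K\ge1$. It can be computed by backward induction on the time and the partial sum. To continue a rule past its horizon, define
\[
\rho_k=\inf\{i\ge k:\ |X_1+\dots+X_i|<(p+q-1)i\},\qquad
\eta_k=2\sum_{i\ge k}e^{-i(p-q)^2/2}=O(e^{-ck}).
\]
Hoeffding's inequality gives
\begin{equation}\label{eq:rho}
P(\rho_k<\infty)\le\eta_k,\qquad Q(\rho_k>k)\le\E_Q\rho_k-k\le\eta_k .
\end{equation}
For a rule $\tau\le K$, let $\tau^+$ equal $\tau$ on $\{\tau<K\}$ and $\rho_K$ on $\{\tau=K\}$.

\begin{lem}\label{lem:phi}\itshape
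(a) Let $D_*=D(q\|p)$ and $h=\ln(\bar q/\bar p)$. Let $s=1$ if $q>1/2$ and $s=2$ if $q=1/2$. Then
$e^{-D_*y}\le1-\Phi(y)\le e^{h-D_*y/s}$.

(b) $\Phi(y)\le\Phi_K(y)\le y$, and $\int_0^\infty(\Phi_K-\Phi)=O(e^{-cK})$.

(c) $\Phi_K$ is concave and piecewise linear, with corners $(0,0)=(y_0,\phi_0),\dots,(y_M,\phi_M)=(K,1)$. There are deterministic rules
$0=\tau_0\le\tau_1\le\dots\le\tau_M=K$ with $\E_Q\tau_j=y_j$ and $P(\tau_j=K)=\phi_j$.
\end{lem}

\begin{pf}
(a) Fix an i.i.d.\ component $P'$ of $P$, and let $\ell_k$ be the log-likelihood ratio of $P'$ to $Q$ after $k$ signs. Under $Q$, its increments have mean $-D_*$ and are at least $-h$. If $\E_Q\tau\le y$, then $P'(\tau<\infty)=\E_Qe^{\ell_\tau}\ge e^{-D_*y}$, by Jensen's inequality and Wald's identity.

For $\theta>0$, the first time that $\ell_k\le-\theta$ has $Q$-mean at most $(\theta+h)/D_*$, and is finite with $P'$-probability at most $e^{-\theta}$. When $q=1/2$, use the later of the two such times. The choice $\theta=D_*y/s-h$ gives the second inequality, which is trivial if this number is not positive.

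(b) Replacing $\tau$ by $\tau\wedge K$ gives $\Phi\le\Phi_K$. The event $\{\tau\ge1\}$ depends only on the seed, so $P(\tau=K)\le Q(\tau\ge1)\le\E_Q\tau$. Passing from $\tau$ to $\tau^+$ and using~\eqref{eq:rho} gives $\Phi_K(y)\le\Phi(y+\eta_K)+\eta_K$. Hence the integral over $[0,K]$ is at most $(K+1)\eta_K$. Part (a) bounds the integral over $[K,\infty)$.

(c) There are finitely many deterministic rules $\tau\le K$. The pairs $(\E_Q\tau,P(\tau=K))$ of randomized rules form the convex hull of their pairs. Every finite string has positive $P$-probability, so the upper boundary of this polygon reaches height $1$ only at $K$. It is therefore increasing and equals $\Phi_K$ on $[0,K]$. Choose a deterministic rule $\tau_j$ for each corner.

Nestedness follows from a standard lattice argument (cf.~\cite{topkis}). Let $\beta$ be the slope between corners $j-1$ and $j$. Both $\tau_{j-1}$ and $\tau_j$ maximize $F(\tau)=P(\tau=K)-\beta\E_Q\tau$. Since $F(\tau\wedge\tau')+F(\tau\vee\tau')=F(\tau)+F(\tau')$, the rule $\tau_{j-1}\vee\tau_j$ is also a maximizer. Its pair lies on the same edge, so its $Q$-mean is at most $y_j$. Every finite string has positive $Q$-probability, so $\tau_{j-1}\vee\tau_j=\tau_j$.
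\end{pf}

From now on $K=\lceil\sqrt\lambda\rceil$ and $\Delta=L^*/\sqrt\lambda$. Lemma~\ref{lem:phi}(a) gives $\Psi=O(d)$. Also, $L^*$ has order $\lambda$ if $q>1/2$ and order $d+\lambda$ if $q=1/2$. In both cases $\sqrt\lambda=O(\Delta)$. The algorithm uses the nondecreasing sequence of rules
\[
\sigma_j=\tau_j^+\quad(0\le j\le M),\qquad \sigma_{M+i}=\rho_{K+i}\quad(i\ge0).
\]

\subsection{First Algorithm: Known Reliabilities}
For one task, let $f_k(a,z)$ be the likelihood of its first $k$ answers when the label is $a$ and cluster $z$ is matched. Let $f_k(a,0)$ be the likelihood when all clusters have reliability $q$. Put
\[
f_k(a)=\frac1d\sum_{z=1}^df_k(a,z),\qquad \Theta_k=\ln\frac{f_k(+)}{f_k(-)},\qquad A=\lambda+\ln5 .
\]

\noindent\textbf{Algorithm 1 (parameters $l$, $r$ and a total budget):}
\begin{itemize}
\item \emph{Stage 1 (Clustering).} Assign $r$ pilot tasks to the first $n_0=2dl$ workers. For each pair of workers, compute the correlation $r^{-1}\sum_i m_{ij}m_{ij'}$. Link the pair if this exceeds the midpoint of the largest and smallest correlations. The clusters are the connected components, ordered by their least member. Halt unless there are $d$ clusters, each of size at least $l$. Keep the first $l$ workers of each. Label each pilot task by the sign of its cluster sum of largest absolute value.

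\item \emph{Stage 2 (Sequential Labeling).} For each remaining task, query one new worker at a time from the cluster specified below. Stop when $|\Theta_k|\ge A$ and output the sign of $\Theta_k$. If an $(l+1)$-th worker of some cluster is requested, stop and guess.
\begin{itemize}
\item \emph{If $d$ is not small,} first choose a sign $g$. For $q>1/2$ it is the majority of $K$ answers from cluster $1$, with ties broken at random. For $q=1/2$ it is a fair coin. Let $X^z$ be the sequence of subsequent answers of cluster $z$, multiplied by $g$. Make passes $j=1,2,\dots$. In pass $j$, for $z=1,\dots,d$ in turn, query cluster $z$ until $\sigma_j(X^z)$ entries of $X^z$ have been read in total.
\item \emph{If $d$ is small,} take $K$ answers from each cluster, and let $\hat z$ be the cluster with the largest absolute sum. Send each further query independently to $\hat z$ with probability $x_d$, and otherwise to a uniformly chosen other cluster.
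\end{itemize}
\end{itemize}
The algorithm also halts if the total budget is used up. Tasks left unlabeled at a halt receive arbitrary labels.

\begin{thm}\label{thm:up}\itshape
For every $1/2\le q<p<1$ there is a constant $C$ with the following property. Let $d\ge2$, $\alpha\in(0,1/2)$, $n\ge Cd\Lambda$ and $m\ge Cd^3\Lambda^2$. With suitable parameters, Algorithm~1 achieves~\eqref{eq:err} and never uses more than
\[
\Big(1+\frac{C}{\sqrt{\ln(1/\alpha)}}\Big)L^*
\]
queries per task.
\end{thm}

\begin{rem}[Regimes]
Let $\alpha\to0$. If $d=o(\lambda)$, then $L^*\sim\lambda/R_d$. If $q=1/2$, then $L^*=\lambda/R_d+\kappa d$ for all $d$, where $\kappa=\int_0^\infty(1-\Phi)$ lies in $[1/D_*,\,2(1+h)/D_*]$. If $q>1/2$ and $d\to\infty$, then $L^*/\lambda$ rises from $1/I_1$ to $1/I_0$ as $d/\lambda$ goes from $0$ to $\infty$. Thus specialists stop affecting the leading term exactly when $d/\ln(1/\alpha)\to\infty$.
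\end{rem}

\begin{rem}[Comparison with the baselines]
The conditions on $n$ and $m$ are of no larger order than those of~\cite{kc}. Since $\gamma_u\le uv+(d-2)v^2/2$, the denominator of $L_{\sf KC}$ in~\eqref{eq:kc} is at most $d(u+v)^2/8$. Pinsker's inequality gives $I_1\ge(u+v)^2/2$, so $\lambda/R_d\le L_{\sf KC}/8$. If $q>1/2$ and $d\to\infty$, then $L^*\le\lambda/I_0\le\lambda/(2v^2)$, while $L_{\sf KC}\sim4\Lambda/v^2$. If $q=1/2$ and $d,\lambda\to\infty$, then $L^*/L_{\sf KC}\to0$. Hence
\[
\limsup_{\alpha\to0}\ \sup_{d\ge2}\ L^*/L_{\sf KC}\le1/8 .
\]
(A factor two of this gain is the allowance that~\cite{kc} makes for clustering.)

To compare with the oracle, write $u=\sin\varphi$ and $v=\sin\psi$ with $0\le\psi<\varphi<\pi/2$. Then
\[
e^{-\gamma_1}\ge\tfrac12(\cos\varphi+\cos\psi)\ge\cos^2\tfrac{\varphi+\psi}{2}
=\big(\sqrt{p\bar q}+\sqrt{\bar pq}\big)^2>e^{-I_1},
\]
where the last step is Jensen's inequality. So $R_d>\gamma_1$ for all $p,q,d$. For $q=1/2$, $L_{\sf oracle}$ has order $d\lambda$, and the gain over it is unbounded.
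\end{rem}

The main part of the proof is the following guarantee for one task.

\begin{lem}\label{lem:one}\itshape
Suppose that the clusters are correct and $l\ge C_0\Lambda$, where $C_0$ is a large enough constant. For either label and a uniformly random type, Stage~2 errs with probability at most $2\alpha/5$ and makes at most $L^*+O(\Delta)$ queries in expectation.
\end{lem}

\begin{pf}
By symmetry, let the label be $+1$. Let $t$ be the matched cluster. Until Step~5 we give each cluster infinitely many workers and let the sampling continue forever. Let $N$ be the first time that $|\Theta_k|\ge A$. Let $N_1(k)$ and $N_0(k)$ count the matched and unmatched queries among the first $k$, and write $N_1=N_1(N)$ and $N_0=N_0(N)$.

\emph{Step 1: likelihood ratios.} The process $e^{-\Theta_k}$ is a mean-one martingale. By Ville's maximal inequality, $\Theta_k$ ever falls to $-A$ with probability at most $e^{-A}=\alpha/5$. Define
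\[
Z_k=\ln\frac{f_k(+,t)}{f_k(-,0)},\quad S_k=\ln\frac{f_k(+,0)}{f_k(-,0)},\quad
V_k=\frac{f_k(-)}{f_k(-,0)},\quad V'_k=\frac{f_k(+,0)}{f_k(+)} .
\]
Given $t$, and for any sampling rule,
\begin{equation}\label{eq:mart}
Z_k-I_1N_1(k)-I_0N_0(k)\ \text{ is a martingale with increments bounded by }2b .
\end{equation}
In the filtration that does not reveal $t$, the likelihood ratio $V'_k$ is a mean-one martingale. The process $V_k$ is a supermartingale. Indeed, a query to a cluster $z$ of reliability $x\in\{p,q\}$ multiplies $f_k(-,z)/f_k(-,0)$ by a factor of mean $x\bar p/\bar q+\bar xp/q$, and leaves the other ratios unchanged. This mean decreases in $x$ and equals $1$ at $x=\bar q\le q$.

By Ville's inequality, each of $W=\sup_k\ln V_k$ and $W'=\sup_k\ln V'_k$ exceeds $\theta\ge0$ with probability at most $e^{-\theta}$. Moreover,
\begin{equation}\label{eq:two}
\Theta_k\ge Z_k-\ln d-W,\qquad \Theta_k\ge S_k-W-W' .
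\end{equation}
One answer changes $\Theta_k$ by at most $b$, so $Z_{N\wedge k}\le A+b+\ln d+W$. Take expectations, use~\eqref{eq:mart}, and let $k\to\infty$. This gives $I_1\E N_1+I_0\E N_0\le A+b+\ln d+1$, and therefore
\begin{equation}\label{eq:wald}
\E N\le\frac{\lambda+\ln d+O(1)}{I_1}+\Big(1-\frac{I_0}{I_1}\Big)\E N_0 .
\end{equation}

\emph{Step 2: the cost of the passes.} Let $d$ not be small. Suppose that, given $t$, the sequences are independent, with $X^t\sim P$ and $X^z\sim Q$ for $z\ne t$. This is true for $q=1/2$, and it is true for $q>1/2$ if $g$ is replaced by $+1$. Let $H$ be the number of unmatched entries that the passes would ever read. We claim that
\begin{equation}\label{eq:H}
\E\min(H,T)\le\Psi+O(de^{-cK}).
\end{equation}

Let $G$ be the first $j$ with $\sigma_j(X^t)=\infty$. In pass $G$ the sampling reaches cluster $t$ and stays there. Since the rules are nested,
\[
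H\le\sum_{z<t}\sigma_G(X^z)+\sum_{z>t}\sigma_{G-1}(X^z).
\]
By~\eqref{eq:rho}, $\pr(G>M+i)\le\eta_{K+i}$ for $i\ge0$. Hence
\[
\E[H;\,G>M]\le d\sum_{i\ge1}\eta_{K+i-1}(K+i+\eta_{K+i})=O(de^{-cK}).
\]

Let $G'$ be the first $j$ with $\tau_j(X^t)=K$. Then $\pr(G'\le j)=\phi_j$, and $G=G'$ whenever $G\le M$. Given $t$, draw $U$ uniformly from $[(t-1)/d,t/d]$, and set
\[
Y=y_{G'-1}+U\,(y_{G'}-y_{G'-1}).
\]
The variable $U$ is uniform on $[0,1]$ and independent of $G'$. So $Y$ has distribution function $\Phi_K$, by Lemma~\ref{lem:phi}(c). On $\{G\le M\}$,
\[
\E[H\mid t,U,X^t]\le(t-1)y_{G'}+(d-t)y_{G'-1}+d\eta_K\le dY+d\eta_K .
\]
Conditional Jensen's inequality for the concave function $\min(\cdot,T)$ now gives
\[
\E[\min(H,T);\,G\le M]\le\E\min(dY,T)+d\eta_K=d\int_0^{T/d}(1-\Phi_K)+d\eta_K .
\]
Since $\Phi_K\ge\Phi$, this proves~\eqref{eq:H}.

\emph{Step 3: the expected cost when $d$ is not small.} Here $R_d=I_1$. If $q=1/2$, then $N_0\le H$ and $T=\infty$. Both $de^{-cK}$ and $\ln d\le2\sqrt d\le(d+\lambda)/\sqrt\lambda$ are $O(\Delta)$. So~\eqref{eq:wald} and~\eqref{eq:H} give $\E N\le L^*+O(\Delta)$.

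Let $q>1/2$. The increments of $S_k$ are bounded and have conditional mean at least $I_0$. If $\theta=I_0k-A>0$, then~\eqref{eq:two} and Azuma's inequality give
\begin{equation}\label{eq:tail}
\pr(N>k)\le2e^{-\theta/3}+e^{-c\theta^2/k}.
\end{equation}
Summing over $k$ yields $\E(N-T)_+=O(\sqrt\lambda)$. If $d>\lambda^2$, this suffices: Lemma~\ref{lem:phi}(b) gives $T-L^*\le T-\Psi\le T^2/(2d)=O(1)$. If $d\le\lambda^2$, use
\[
N_0\le K+\min(H,T)+T\,\mathbf 1\{g=-1\}+(N-T)_+ .
\]
Since $\pr(g=-1)\le e^{-cK}$, \eqref{eq:H} gives $\E N_0\le\Psi+O(\sqrt\lambda)$. Then~\eqref{eq:wald} gives $\E N\le L^*+O(\sqrt\lambda)$.

\emph{Step 4: the expected cost when $d$ is small.} Here $d=O(1)$, and Hoeffding's inequality gives $\pr(\hat z\ne t)\le d\eta_K$. Condition on $t$ and the first $dK$ answers. For each $z$, the process $\ln[f_k(+,t)/f_k(-,z)]$ is at least $-bdK$ at time $dK$, and afterwards has bounded i.i.d.\ increments.

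If $\hat z=t$, the mean increment is $x_dI_2+\bar x_dI_0$ for $z=t$ and $x_dI_1+\bar x_dJ_d$ for $z\ne t$. Both equal $R_d$. If $\hat z\ne t$, it is at least $I_1\bar x_d/(d-1)\ge c$. Let $\mu$ be $R_d$ or $c$, respectively. Now $\Theta_k$ is at least the minimum of these $d$ processes minus $\ln d$. With $A'=A+\ln d+bdK=\lambda+O(\sqrt\lambda)$, the conditional probability that $N>dK+k$ is therefore at most
\begin{equation}\label{eq:tail2}
d\exp\big(-c(\mu k-A')^2/k\big)\qquad\text{whenever }\mu k>A'.
\end{equation}
The conditional mean of $N$ is thus at most $\lambda/\mu+O(\sqrt\lambda)$. Averaging gives $\E N\le\lambda/R_d+O(\sqrt\lambda)\le L^*+O(\Delta)$.

\emph{Step 5: finitely many workers.} Stopping when a cluster runs out cannot increase the cost. It remains to show that this happens with probability at most $\alpha/5$. If $d$ is small or $q>1/2$, then~\eqref{eq:tail2} or~\eqref{eq:tail} gives $\pr(N>l)\le\alpha/5$ for large $C_0$.

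In the remaining case $q=1/2$, and $\rho_l$ is one of the rules $\sigma_j$ because $l\ge K$. Except with probability $d\eta_l$, we have $\rho_l(X^t)=\infty$ and $\rho_l(X^z)=l$ for all $z\ne t$. Then no unmatched cluster runs out. When cluster $t$ gives its $l$-th answer, $Z_k$ equals the sum of the contributions of its first $l$ answers, since unmatched answers contribute zero. These contributions are i.i.d.\ and bounded, with mean $I_1$. For large $C_0$ we have $A+\ln d\le lI_1/3$. So by~\eqref{eq:two}, the probability of reaching that moment with $\Theta_k<A$ is at most $2e^{-cl}$. Finally, $d\eta_l+2e^{-cl}\le\alpha/5$ for large $C_0$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:up}]
We first bound the clustering error. By the Chernoff bound, every type has at least $l$ of the $n_0$ workers, except with probability $de^{-l/4}$. Given the worker types, the products $m_{ij}m_{ij'}$ are i.i.d.\ in $i$. Their mean is $(u^2+(d-1)v^2)/d$ for workers of equal type, and $(2uv+(d-2)v^2)/d$ otherwise. The gap is $4(p-q)^2/d$. If both kinds of pairs occur and every correlation is less than a quarter of the gap from its mean, the midpoint threshold separates them. Hence, for $l\ge2$, clustering fails with probability at most
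\begin{equation}\label{eq:cl}
de^{-l/4}+n_0^2\exp\big(-r(p-q)^4/(2d^2)\big).
\end{equation}
When clustering succeeds, the retained clusters are a function of the worker types alone. For these clusters, a pilot task has every cluster sum less than $(p-q)l$ from its mean, except with probability $d\eta_l$. In that case its matched cluster and its label are both identified correctly.

Take $l=\lceil C_0\Lambda\rceil$ and $r=\lceil C_1d^2\Lambda\rceil$, with constants so large that Lemma~\ref{lem:one} applies and both~\eqref{eq:cl} and $d\eta_l$ are at most $\alpha/5$. For large $C$ we have $n_0\le n$ and $r\le m$. Stage~1 makes $n_0r=O(m)$ queries.

Condition on the worker types and on a successful clustering. Without the budget, the Stage~2 costs of different tasks are independent, lie in $[0,dl]$, and have means at most $L^*+O(\Delta)$. By Hoeffding's inequality, their sum exceeds its mean by $C_2m\sqrt\lambda$ with probability at most $\exp(-2C_2^2m\lambda/(dl)^2)\le\alpha/5$, for large $C_2$. So a budget of $m(L^*+C\Delta)$ causes a halt with probability at most $\alpha/5$. Adding the clustering, labeling and budget errors gives at most $4\alpha/5$ for every task.
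\end{pf}

\subsection{A Matching Lower Bound}
\begin{thm}\label{thm:low}\itshape
For every $1/2\le q<p<1$ there is a constant $C$ with the following property. For all $d\ge2$, $\alpha\in(0,1/2)$, $m$ and $n$, any algorithm that achieves~\eqref{eq:err} uses at least
\[
\Big(1-\frac{C}{\sqrt{\ln(1/\alpha)}}\Big)L^*
\]
queries per task in expectation, for some label vector. This holds even if the algorithm knows $p$, $q$ and all worker types.
\end{thm}

\begin{pf}
\emph{Step 1: reduction to one task.} A \emph{one-task procedure} reads adaptively from $d$ streams of answers to a task with label $a$. Stream $t$ has reliability $p$ and the others have reliability $q$. An algorithm yields such a procedure as follows. Pick a task index uniformly at random. Draw the worker types, draw uniform labels and types for the other tasks, and simulate the answers to those tasks. When worker $j$ is asked about the chosen task, read the next entry of stream $w_j$.

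For uniform $(a,t)$, this procedure errs with probability at most $\alpha$. Its number of queries $N$ is bounded, and $\E N$ is the algorithm's expected number of queries per task under uniform labels. We show that
\begin{equation}\label{eq:goal}
\E N\ge L^*-O(\Delta)
\end{equation}
for every one-task procedure with bounded $N$ and error at most $\alpha$.

Permute the streams at random, and multiply all answers and the output by one random sign. Write $N_1$ and $N_0$ for the numbers of matched and unmatched queries. After this symmetrization, the joint law of $N_0$, $N_1$ and the error event is the same under all $(a,t)$. Each unmatched stream is read $\E N_0/(d-1)$ times on average.

\emph{Step 2: information about the label.} By the Bretagnolle-Huber inequality, two laws that can be distinguished with both error probabilities at most $\alpha$ have divergence at least $\lambda-\ln4$. Apply this to $(+,t)$ against $(-,t)$, and against $(-,t')$ with $t'\ne t$. The chain rule for divergence gives
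\begin{equation}\label{eq:kl}
I_2\E N_1+I_0\E N_0\ge\lambda-\ln4,\qquad I_1\E N_1+J_d\E N_0\ge\lambda-\ln4 .
\end{equation}
By~\eqref{eq:R}, $\E N\ge(\lambda-\ln4)/R_d$. Since $\Psi=O(d)$, this proves~\eqref{eq:goal} when $d$ is small or $d\le\sqrt\lambda$.

Assume from now on that $J_d\le I_1$ and $d>\sqrt\lambda$. The second inequality in~\eqref{eq:kl} gives
\[
\E N\ge\frac{\lambda-\ln4}{I_1}+\Big(1-\frac{J_d}{I_1}\Big)\E N_0 .
\]
Since $(J_d-I_0)\Psi=O(1)$, it suffices to prove $\E N_0\ge\Psi-O(\Delta)$. Let $\Psi_K=d\int_0^{T/d}(1-\Phi_K)$. By Lemma~\ref{lem:phi}(b),
\[
\Psi-\Psi_K\le\min\{Cde^{-cK},\,T^2/(2d)\}=O(\Delta),
\]
where the second bound is used when $q>1/2$ and $d>\lambda^2$. So it suffices to prove
\begin{equation}\label{eq:goal2}
\E N_0\ge\Psi_K-O(\Delta).
\end{equation}

\emph{Step 3: the speed of any search.} We claim that, for all $x\ge0$,
\begin{equation}\label{eq:key}
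\pr(N_0\le x,\ N_1\ge K)\le\Phi_K\Big(\frac{x+K}{d}\Big).
\end{equation}
Take $a=+1$ if $q>1/2$, and take $a$ uniform if $q=1/2$. Given $t=z$, the streams are then independent, stream $z$ has law $P$, and the others have law $Q$. Let $\E_0$ denote expectation when all streams have law $Q$.

Let $\nu_z$ be the smaller of $K$ and the number of times that stream $z$ is read during the first $\lfloor x\rfloor+K$ queries. Then $\nu_z$ is a rule for stream $z$, whose seed consists of the other streams and the procedure's randomness. This seed has the same law under $t=z$ as under $\E_0$. Therefore $\pr(\nu_z=K\mid t=z)\le\Phi_K(\E_0\nu_z)$. The event in~\eqref{eq:key} implies $\nu_t=K$, and $\sum_z\nu_z\le x+K$ always holds. Averaging over $z$ proves~\eqref{eq:key}, since $\Phi_K$ is concave and nondecreasing.

\emph{Step 4: the case $q=1/2$.} On $\{N_1<K\}$, the likelihood ratio of $(+,t)$ to $(-,t)$ is at most $e^{bK}$. Splitting by the output gives $\pr(N_1<K)\le\alpha(1+e^{bK})$. By~\eqref{eq:key},
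\[
\E N_0\ge\int_0^{dK}\pr(N_0>x)\,dx\ge\Psi_K-K-dK\alpha(1+e^{bK}).
\]
The last term is $O(d/\sqrt\lambda)$, which proves~\eqref{eq:goal2}.

\emph{Step 5: the case $q>1/2$.} Take $a=+1$. By~\eqref{eq:key},
\begin{align*}
\E N_0&\ge T-\E(T-N_0)_+\\
&=\int_0^T\big[1-\pr(N_0\le x,\,N_1\ge K)\big]dx-\E[(T-N_0)_+;\,N_1<K]\\
&\ge\Psi_K-K-\E[(T-N_0)_+;\,N_1<K].
\end{align*}
It remains to show that the last expectation is $O(\sqrt\lambda)$. The event $\{\hat a=-1\}$ contributes at most $\alpha T=O(1)$.

Define $Z_k$ and $V_k$ as in the proof of Lemma~\ref{lem:one}, and put
$B=Z_N-\ln V_N=\ln[f_N(+,t)/f_N(-)]$. For each $t$, change the measure to label $-1$ with a uniform type. This gives, for $\theta\ge0$,
\[
\pr(\hat a=+1,\ B\le\lambda-\theta)\le e^{\lambda-\theta}\alpha=e^{-\theta}.
\]
Hence $\E[(\lambda-B)_+;\,\hat a=+1]\le1$. Each answer affects only one of the ratios $f_k(-,z)/f_k(-,0)$, so Jensen's inequality gives
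\[
\ln V_N\ge\frac1d\sum_z\ln\frac{f_N(-,z)}{f_N(-,0)}\ge-\frac{bN}{d}.
\]
Let $\Gamma$ be the largest absolute value of the martingale~\eqref{eq:mart} up to time $N\wedge\lceil T+K\rceil$. Doob's $L^2$ inequality gives $\E\Gamma=O(\sqrt\lambda)$. On $\{N_0\le T,\ N_1<K\}$ we have $Z_N\le I_0N_0+I_1K+\Gamma$, and so
\[
I_0(T-N_0)=\lambda-I_0N_0\le(\lambda-B)_++I_1K+\Gamma+b(T+K)/d .
\]
Since $d>\sqrt\lambda$, the right side has expectation $O(\sqrt\lambda)$ on $\{\hat a=+1\}$. This proves~\eqref{eq:goal2}.
\end{pf}

\subsection{Second Algorithm: Unknown Reliabilities}
Kim and Chung~\cite{kc} proposed estimating $(p,q)$ from the clustered answers and evaluated this by simulation. With a larger pilot stage, such estimates provably preserve the optimal budget.

\medskip
\noindent\textbf{Algorithm 2 (inputs $d$ and $\alpha$):} Set $l=\lceil\Lambda^2\rceil$, $n_0=2dl$, $r=n_0^2$ and $\xi=1/(n_0\sqrt\lambda)$.
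\begin{itemize}
\item \emph{Stage 1 (Clustering and Estimation).} Run Stage~1 of Algorithm~1, which selects a cluster and a label for each pilot task. Let $\hat p$ be the fraction of answers from the selected clusters that agree with these labels. Let $\hat q$ be the same fraction for the other clusters. Only retained workers are counted. If $\hat q\le1/2+\xi$, reset $\hat q$ to $1/2$. Halt unless $\hat q<\hat p<1$.
\item \emph{Stage 2 (Sequential Labeling).} Run Stage~2 of Algorithm~1 with $(\hat p,\hat q)$ in place of $(p,q)$, without a total budget.
\end{itemize}

\begin{thm}\label{thm:unk}\itshape
For every $1/2\le q<p<1$ there are $\alpha_0>0$ and $C$ with the following property. For all $\alpha\le\alpha_0$, $d\ge2$, $n\ge n_0$ and $m\ge n_0^3$, Algorithm~2 achieves~\eqref{eq:err} with at most $(1+C/\sqrt{\ln(1/\alpha)})L^*$ queries per task in expectation.
\end{thm}

\begin{pf}
Call Stage~1 good if the clusters are correct, every pilot task receives its true cluster and label, and both estimates before the reset are within $\xi$ of their targets. With the true clusters and labels, each estimate is an average of at least $rl$ i.i.d.\ Bernoulli variables. So Stage~1 is not good with probability at most
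\[
de^{-l/4}+n_0^2e^{-2l^2(p-q)^4}+rd\eta_l+4e^{-2l/\lambda}.
\]
Since $l\ge\Lambda^2$ and $\Lambda\ge\lambda$, this is at most $5(\alpha/d)^2\le\alpha/5$ for small $\alpha_0$, uniformly in $d$. This event adds at most $5n_0(\alpha/d)^2=O(1)$ to the expected cost per task. The pilot stage adds $n_0^3/m\le1$.

Condition on the worker types and on a good outcome of Stage~1. The remaining tasks keep their original law given the worker types. For small $\alpha_0$, we have $\hat q=1/2$ exactly when $q=1/2$. Thus $(\hat p,\hat q)$ lies in a fixed compact neighborhood of $(p,q)$ within the same regime, where our constants are uniform. For any transcript of at most $dl$ answers, the probabilities under the two parameter pairs differ by a factor of at most
\[
(1+O(\xi))^{dl}=1+O(\lambda^{-1/2})\le2 .
\]

We use this comparison in both directions. Let $\hat L$ be~\eqref{eq:L} evaluated at $(\hat p,\hat q)$, and note that $l\ge C_0\Lambda$ for small $\alpha_0$. By Lemma~\ref{lem:one}, Stage~2 designed for $(\hat p,\hat q)$ has true error at most $4\alpha/5$ and true expected cost at most $(1+O(\lambda^{-1/2}))\hat L$. Likewise, Stage~2 designed for $(p,q)$ and run under $(\hat p,\hat q)$ has error at most $\alpha$ and expected cost at most $(1+O(\lambda^{-1/2}))L^*$. Applying~\eqref{eq:goal} to the latter procedure gives $\hat L\le(1+O(\lambda^{-1/2}))L^*$. This proves the cost bound, and the total error is at most $\alpha/5+4\alpha/5$.
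\end{pf}

\section{Numerical Results}
Table~\ref{tab} evaluates the coefficient of $\ln(1/\alpha)$ in each budget, for fixed $d$ and $\alpha\to0$. The entries come from the formulas above and are not simulations. For $(p,q)=(0.9,0.7)$, the optimal coefficient stays at most $1/I_0\approx2.95$ however fast $d$ grows.

\begin{table}[h]
\centering
\caption{Limit of the number of queries per task divided by $\ln(1/\alpha)$}\label{tab}
\begin{tabular}{ccc|cccc}
$p$&$q$&$d$&$L_{\sf mv}$&$L_{\sf KC}$&$L_{\sf oracle}$&$L^*$\\\hline
0.9&0.5&3&28.1&75.0&6.99&2.72\\
0.9&0.5&10&312.5&250.0&24.5&2.72\\
0.9&0.7&3&7.03&17.0&4.77&1.26\\
0.9&0.7&10&10.3&22.1&8.18&1.26
\end{tabular}
\end{table}

\section{Conclusions}
Given enough tasks and workers, the minimum number of queries per task in the $d$-type specialization model is $(1+O(1/\sqrt{\ln(1/\alpha)}))L^*$, uniformly in $d$, with $L^*$ as in~\eqref{eq:L}. Knowing the worker types or the reliabilities does not change its leading term. The gain over earlier algorithms comes from buying the answers to each task sequentially. Our bounds treat $(p,q)$ as fixed with $p<1$. They do not cover infallible specialists, or reliabilities that vary with $d$ so that $q\to1/2$ or $p-q\to0$.

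\end{document}
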